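# NOTE ON THE PENALTY WEIGHTS REQUIRED BY INDIVIDUAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For problems with $m$ constraints and a Lagrangian saddle point, Truemper's estimate of the quadratic penalty weight contains the factor $(m^{1/2}+1)/2$. We ask how many constraints of one problem can need this factor as the tolerance varies. Without concavity, all of them can need nearly all of it. For concave problems, the $k$th largest individual factor is in the worst case $(m/k)^{1/2}(\ln k+O(1))/(2\pi)$. The concave worst case is also found, to the same precision, for finite ranges of weights and for nonnegative linear combinations of the factors.

## Introduction

This note concerns the nonlinear program

$$\max: f(x) \tag{1}$$

$$\text{ST}: g_i(x)\ge 0,\qquad i=1,\dots,m, \tag{2}$$

with real-valued functions on $E^n$, and its quadratic exterior penalty function

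$$C(x,r)=f(x)-r\|v(x)\|^2,\qquad v_i(x)=\max(0,-g_i(x)). \tag{3}$$

Norms are Euclidean. Throughout, the maximum of $C(\cdot,r)$ is assumed to be attained for every $r>0$, and the Lagrangian $f(x)+\langle u,g(x)\rangle$ is assumed to have a saddle point $(x^0,u^0)$ with $u^0\ge0$. Then $x^0$ is feasible and

$$f(x)-f(x^0)\le\langle u^0,v(x)\rangle,\qquad\forall x\in E^n. \tag{4}$$

Let $r_0$ be a positive upper bound on the components of $u^0$. Truemper [12] showed that the weight $r=hr_0/\epsilon$, where

$$h=(m^{1/2}+1)/2, \tag{5}$$

makes every maximizer of $C(\cdot,r)$ satisfy every constraint within $\epsilon$. Each constraint of a given problem also has a factor of its own. For an interval $J$ of weights, put

$$h_i(J)=\sup\{\,r\,v_i(x^*)/r_0 \mid r\in J,\ x^*\text{ maximizes }C(\cdot,r)\,\}, \tag{6}$$

and write $h_i$ when $J=(0,\infty)$. Thus $h_i$ is the least factor that can replace $h$, for all $\epsilon$, as far as constraint $i$ is concerned. How many of the $h_i$ can be large? At a single weight only a few constraints can come near the bound, but these may change with the weight.

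It is shown below that in general all the $h_i$ can be arbitrarily close to $h$. If $f$ and the $g_i$ are concave, their mean is at most $(\ln m)/(2\pi)+9/8$. For concave problems, Theorem 1 gives the worst case of $\sum w_ih_i$ for each unit vector $w\ge0$ and each $u^0\neq0$, within a constant multiple of $\|u^0\|/r_0$. Theorem 2 shows, again for concave problems, that if the endpoints of $J$ have ratio $R$, the worst case of the $k$th largest $h_i(J)$ is

$$\frac{(m/k)^{1/2}}{2\pi}\,\big[\ln\min(k,\,1+\ln R)+O(1)\big].$$

The earlier estimates that we know of treat one weight at a time. For concave problems, the multiplier estimate $2rv(x^*)$ of Fiacco and McCormick [1] is a proximal point of the dual function (Rockafellar [10]), and bounds of order $\|u^0\|/r$ on the violation are standard; see, e.g., [4]. They give $h_i\le h/2$ for every $i$, which is still of order $m^{1/2}$.

The logarithm comes from a connection with orthogonal series. Once (8) below is noted, an upper bound of the right order in $k$ can be obtained by the bisection argument of Rademacher [9] and Menshov [6], which needs only bounds on increments (Móricz [7]). Their inequality is tied to triangular truncation of matrices [3], whose norm in dimension $m$ is $\pi^{-1}\ln m+O(1)$ (Mathias [5]; see Henzinger, Kalinin and Upadhyay [2] for the constant term). Our use of a trace norm for lower bounds comes from that literature. Those sharp estimates concern the worst coefficient vector. For prescribed coefficients in arbitrary order, Tandori [11] found the convergence criterion, and the function $\Phi$ below is a version of the quantity in it; see Paszkiewicz [8, §1]. Such a criterion is indifferent to constant factors. Lemmas 1 and 2 determine the corresponding maximal norm within an additive constant for every unit coefficient vector (Corollary 1).

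## General Problems

This section shows that a saddle point alone permits no improvement of (5), even for the best constraint of a problem. The vector of ones is denoted by $\mathbf 1$, and the $j$th unit vector by $e^j$.

PROPOSITION 1. *Always $h_i\le h$. For every $m$ and $0<\lambda<1$ there is a problem with Lipschitz continuous $f$ and linear $g_i$ for which $h_i\ge\lambda h$, $\forall i$.*

PROOF. The first statement is the theorem of [12]. Indeed, $C(x^*,r)\ge f(x^0)$ and (4) give $\|rv(x^*)-u^0/2\|\le\|u^0\|/2$.

For the second, let $z^j=(\mathbf 1+m^{1/2}e^j)/2$. Both $\|z^j\|^2$ and $\langle\mathbf 1,z^j\rangle$ equal $a=(m+m^{1/2})/2$. Choose $0<\theta<\min(\lambda,1-\lambda)$. For $j=1,\dots,m$ put $r_j=\theta^{-j}$ and $x^j=\lambda z^j/r_j$, and let $X=\{0,x^1,\dots,x^m\}$. With $\Lambda>m^{1/2}$, define

$$f(x)=\langle\mathbf 1,x\rangle-\Lambda\operatorname{dist}(x,X),\qquad g_i(x)=-x_i.$$

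The maxima of $C$ exist, $(0,\mathbf 1)$ is a saddle point, and we take $r_0=1$. Now

$$C(x^j,r_i)=(a/r_i)\,q(1-q),\qquad q=\lambda\theta^{j-i}.$$

Here $q>1$ for $j<i$, and $q<\lambda(1-\lambda)$ for $j>i$. So $x^i$ maximizes $C(\cdot,r_i)$ on $X$.

The functions $\langle\mathbf 1,x\rangle-r_i\|v(x)\|^2$ are concave and differentiable. Take $\Lambda$ larger than the norms of their gradients on $X$. Then $C(x,r_i)$ does not exceed its value at a point of $X$ nearest to $x$. Hence $x^i$ is a global maximizer, and $h_i\ge r_ix^i_i=\lambda h$. Q.E.D.

## Concave Problems

From now on we impose

ASSUMPTION 1. *The functions $f,g_1,\dots,g_m$ are concave.*

The following standard monotonicity relations (cf. [10]) link the maximizers for different weights.

PROPOSITION 2. *The vector $u(r)=2rv(x^*)$ is the same for all maximizers $x^*$ of $C(\cdot,r)$. For $0<r<r'$,*

$$\langle u(r),u^0-u(r)\rangle\ge0, \tag{7}$$

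$$\|u(r')-u(r)\|^2\le\frac{r'-r}{r'+r}\big(\|u(r')\|^2-\|u(r)\|^2\big). \tag{8}$$

PROOF. Write $v=v(x^*)$. For any $x$ and $0<\theta<1$, convexity of the violations gives

$$0\le v(x^*+\theta(x-x^*))\le v+\theta(v(x)-v).$$

Compare $C$ at $x^*+\theta(x-x^*)$ and at $x^*$, use concavity of $f$, divide by $\theta$, and let $\theta\to0$. This yields

$$f(x)-f(x^*)\le2r\langle v,v(x)-v\rangle. \tag{9}$$

Taking $x=x^0$ and using (4) at $x^*$ gives (7). If $v'$ belongs to a maximizer for $r'$, adding the two instances of (9) gives $\langle r'v'-rv,v'-v\rangle\le0$. For $r'=r$ this proves uniqueness. For $r'>r$ it reads $\langle u'-u,ru'-r'u\rangle\le0$, where $u=u(r)$ and $u'=u(r')$. This is (8), since

$$2(ru'-r'u)=(r'+r)(u'-u)-(r'-r)(u'+u).$$

Q.E.D.

DEFINITION 1. *Vectors $y^1,\dots,y^N$ form a chain if $\langle y^s,y^t\rangle\ge\|y^s\|^2$ for $s<t$. Equivalently, $\|y^t-y^s\|^2\le\|y^t\|^2-\|y^s\|^2$ for $s<t$.*

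By Proposition 2, the vectors $u(r)$ for finitely many increasing weights, followed by $u^0$, form a chain. Moreover $2r_0h_i(J)=\sup_{r\in J}u_i(r)$. Conversely, every nonnegative chain can be approximated in this way.

PROPOSITION 3. *Let $y^1,\dots,y^N\ge0$ be a chain in $E^m$ with $\|y^N\|=1$, and let $\delta>0$. Put $\tau_s=\|y^s\|^2$ and*

$$\ell_s(x)=\langle y^s,x\rangle+\delta\big(e^{-\tau_s/\delta}-e^{-1/\delta}\big),\qquad f=\min_s\ell_s,\qquad g_i(x)=-x_i.$$

*Then $(0,y^N)$ is a saddle point, and for the weights $r_s=e^{\tau_s/\delta}/2$,*

$$\|u(r_s)-y^s\|^2\le2\delta. \tag{10}$$

PROOF. The saddle point property follows from $f(0)=0$ and $f(x)\le\langle y^N,x\rangle$. The maxima exist because $C(x,r)\le C(v(x),r)$ and $C(x,r)\to-\infty$ as $\|x\|\to\infty$ with $x\ge0$.

At $x^s=y^s/(2r_s)$,

$$2r_s[\ell_t(x^s)-\ell_s(x^s)]=\langle y^t,y^s\rangle-\tau_s+\delta\big(e^{(\tau_s-\tau_t)/\delta}-1\big).$$

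This is at least $-\delta$ for $t\ge s$, and at least $(\tau_t-\tau_s)+(\tau_s-\tau_t)=0$ for $t<s$. So $\ell_s(x^s)\le f(x^s)+\delta/(2r_s)$. Let $x^*$ maximize $C(\cdot,r_s)$, and put $v=v(x^*)\ge x^*$. Then

$$\begin{aligned}C(x^*,r_s)\le\ell_s(v)-r_s\|v\|^2&=\ell_s(x^s)-r_s\|x^s\|^2-r_s\|v-x^s\|^2\\&\le C(x^s,r_s)+\delta/(2r_s)-r_s\|v-x^s\|^2.\end{aligned}$$

Since $C(x^*,r_s)\ge C(x^s,r_s)$, (10) follows. Q.E.D.

The question is therefore how large the coordinates of a chain can become. The answer is expressed by the following function.

DEFINITION 2. *Let $w\ge0$ be a unit vector, numbered so that its positive components are $w_1\ge\dots\ge w_l$. For $i\le l$ put $p_i=w_i^2$, $\sigma_i=(p_i+\dots+p_l)^{1/2}$ and $d_i=\sigma_i-\sigma_{i+1}$, with $\sigma_{l+1}=0$. Then*

$$\Phi(w)=\frac1\pi\sum_{i=1}^l d_i\ln(1/p_i). \tag{11}$$

The $d_i$ sum to one, so $\Phi(w)=\pi^{-1}\ln l$ if the positive components are equal. In general, let $M(\eta)=\sum_{p_i\le\eta}p_i$. Then $M(\eta)^{1/2}=\sum_{p_i\le\eta}d_i$ and $M(\eta)\le\min(1,l\eta)$, so

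$$\Phi(w)=\frac1\pi\int_0^1M(\eta)^{1/2}\,\frac{d\eta}\eta\le\frac{\ln l+2}\pi. \tag{12}$$

LEMMA 1. *For every chain $y^1,\dots,y^N$ and every unit vector $w\ge0$,*

$$\sum_i w_i\max_s|y^s_i|\le\big(\Phi(w)+9/4\big)\|y^N\|.$$

PROOF. We may take $\|y^N\|=1$. Prepend $y^0=0$, and define $Y$ on $[0,1]$ by $Y(\|y^s\|^2)=y^s$ and linear interpolation. Then

$$\|Y(t')-Y(t)\|^2\le t'-t,\qquad0\le t\le t'\le1.$$

This is clear within one linear piece. If $t$ and $t'$ range over different pieces, the left side minus the right side is convex on a rectangle and nonpositive at its corners.

Extend $Y$ by $Y(t+1)=Y(t)+Y(1)$, so that $Z(t)=Y(t)-tY(1)$ has period one. For $0\le s\le1$ let $A=Y(t+s)-Y(t)$ and $A'=Y(t+1)-Y(t+s)$. We have $\|A\|^2\le s$ and $\|A'\|^2\le1-s$, except that a bound is doubled if the corresponding open interval contains an integer. At most one of the two does. Since $A+A'=Y(1)$,

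$$\|Z(t+s)-Z(t)\|^2=(1-s)\|A\|^2+s\|A'\|^2-s(1-s)\le2s(1-s).$$

Also, $A$ has mean $sY(1)$ over $0\le t\le1$. So the mean of $\|Z(t+s)-Z(t)\|^2$ is at most $s(1-s)+2s^2-s^2=s$. This mean is even and periodic in $s$. Let $c_n\in\mathbb C^m$ be the Fourier coefficients of $Z$. By periodicity and Parseval's identity, for all $s\ge0$,

$$\|Z(t+s)-Z(t)\|^2\le2s,\qquad8\sum_{n\ge1}\sin^2(\pi ns)\|c_n\|^2\le\min(s,1/2). \tag{13}$$

Let $0<p\le1$, and write $a_+=\max(a,0)$. From $\int_0^\infty s^{-2}\sin^2(\pi ns)\,ds=\pi^2n/2$ and $\sin^2x\le x^2$ we get

$$\int_{p/2}^\infty s^{-2}\sin^2(\pi ns)\,ds\ge\frac{\pi^2n}2(1-np)_+.$$

Integrating the second inequality of (13) against $s^{-2}$ on $[p/2,\infty)$ thus gives

$$4\pi^2\sum_{n\ge1}n(1-np)_+\|c_n\|^2\le\ln(1/p)+1.$$

The identity

$$(1-np)_+=\int_p^1n\,1_{\{n\eta<1\}}\,d\eta \tag{14}$$

shows that $\sum_{n\ge1}(1-np)_+/n\le\ln(1/p)$. Using $2\|c_n\|\le2\pi n\|c_n\|^2+1/(2\pi n)$, we conclude that

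$$Q(p):=2\sum_{n\ge1}(1-np)_+\|c_n\|\le\frac1\pi\ln(1/p)+\frac1{2\pi}. \tag{15}$$

Next, each coordinate with $w_i>0$ is smoothed on its own scale $p_i$. The Fejér density $F(s)=\sin^2(\pi s)/(\pi s)^2$ has Fourier transform $(1-|\xi|)_+$, and $\int|s|^{1/2}F(s)\,ds=2/\pi$. So $\int Z_i(t+p_is)F(s)\,ds$ has Fourier coefficients $(1-|n|p_i)_+c_{n,i}$. By (13) it differs from $Z_i(t)$ by at most $2^{3/2}w_i/\pi$. Hence, for $0\le t\le1$,

$$|Y_i(t)|\le|tY_i(1)+c_{0,i}|+\frac{2^{3/2}}\pi w_i+2\sum_{n\ge1}(1-np_i)_+|c_{n,i}|. \tag{16}$$

Maximize over $t$, multiply by $w_i$, and sum over $i$. Let $\bar Y=\int_0^1Y$, so that $\|\bar Y\|\le\int_0^1t^{1/2}dt=2/3$. The first term of (16) is at most $|\bar Y_i|+|Y_i(1)|/2$ and contributes at most $7/6$. The second contributes $2^{3/2}/\pi$. By (14), the Cauchy–Schwarz inequality and (15), the third contributes

$$\begin{aligned}\int_0^1\sum_{1\le n<1/\eta}2n\sum_{p_i\le\eta}w_i|c_{n,i}|\,d\eta&\le\int_0^1M(\eta)^{1/2}\sum_{1\le n<1/\eta}2n\|c_n\|\,d\eta\\&=\sum_id_iQ(p_i)\le\Phi(w)+\frac1{2\pi}.\end{aligned}$$

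Finally, $7/6+2^{3/2}/\pi+1/(2\pi)<9/4$. Q.E.D.

For the converse we need nonnegative chains that end at a prescribed multiplier. The next result allows them to be built with extra coordinates, which are then removed at no cost.

PROPOSITION 4. *Let $z^s=(b^s,a^s)$, $s=1,\dots,N$, be a chain in $E^m\times E^{m'}$ with $b^s\ge0$, $b^N=0$ and $\|a^N\|=1$. For every unit vector $u\ge0$ in $E^m$ there are scalars $\mu_s\ge0$ such that $y^s=b^s+\mu_su$ is a chain with $y^N=u$.*

PROOF. Put $\beta_s=\langle b^s,u\rangle$, $\alpha_s=(\beta_s^2+\|a^s\|^2)^{1/2}$ and $\mu_s=\alpha_s-\beta_s$. By the Cauchy–Schwarz inequality,

$$\langle y^s,y^t\rangle=\langle b^s,b^t\rangle-\beta_s\beta_t+\alpha_s\alpha_t\ge\langle z^s,z^t\rangle,$$

with equality for $s=t$. Q.E.D.

Such chains are obtained as follows. For distinct $t_1,\dots,t_l\in(0,1)$ let $G_{ij}=\min(t_i,t_j)-t_it_j$. If the points are listed in increasing order, the inverse of this Green's matrix is given by

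$$a^TG^{-1}a=\sum_{j=1}^{l+1}\frac{(a_j-a_{j-1})^2}{t_j-t_{j-1}},\qquad t_0=a_0=a_{l+1}=0,\quad t_{l+1}=1. \tag{17}$$

Let $W$ be a positive diagonal matrix and $K=WGW$. As for any positive definite matrix,

$$K^{1/2}=\frac2\pi\int_0^\infty(I+\eta^2K^{-1})^{-1}\,d\eta, \tag{18}$$

$$\big[(I+\eta^2K^{-1})^{-1}\big]_{ii}=\max_a\,\{2a_i-\|a\|^2-\eta^2a^TK^{-1}a\}. \tag{19}$$

By (17), $I+\eta^2K^{-1}$ is positive definite with nonpositive off-diagonal entries. Such a matrix has a nonnegative inverse. So $B=W^{-1}K^{1/2}$ is nonnegative, and $BB^T=G$. If $b^i$ is the $i$th row of $B$, then

$$z^i=(b^i,t_i)\quad\text{satisfies}\quad\langle z^i,z^j\rangle=\min(t_i,t_j). \tag{20}$$

These vectors, ordered by increasing $t_i$ and followed by $(0,1)$, form a chain as in Proposition 4.

LEMMA 2. *Let $w$ be as in Definition 2, and $W=\operatorname{diag}(w_1,\dots,w_l)$. The points $t_i$ can be chosen so that*

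$$\sum_iw_ib^i_i=\operatorname{tr}K^{1/2}\ge\Phi(w)-3/\pi.$$

PROOF. Choose the $t_i$ independently and uniformly in $(0,1)$. It suffices to prove the inequality for the expected value.

Fix $\eta>0$ and a nonempty set $S$ of indices, and put $\sigma^2=\sum_{i\in S}p_i$ and $\kappa=\sigma/\eta$. Let $\Gamma(s,t)$ be the Green's function of $\sigma^2-\eta^2d^2/ds^2$ on $[0,1]$ with zero boundary values. Then

$$\gamma(t):=\Gamma(t,t)=\int_0^1\big[\sigma^2\Gamma^2+\eta^2(\partial_s\Gamma)^2\big]ds=\frac{\sinh(\kappa t)\sinh(\kappa(1-t))}{\sigma\eta\sinh\kappa}.$$

It follows that

$$\gamma\le\frac1{2\sigma\eta},\qquad\sigma^2\int_0^1\gamma=\frac{\kappa\coth\kappa-1}2\ge\frac{\kappa-1}2.$$

For $i\in S$, apply (19) to the principal submatrix $K_S$ with the trial vector $a_j=w_jw_i\Gamma(t_j,t_i)$, $j\in S$. By (17) for the points of $S$ and the Cauchy–Schwarz inequality,

$$a^TK_S^{-1}a\le p_i\int_0^1(\partial_s\Gamma(s,t_i))^2ds.$$

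Given $t_i$, the expectation of $\sum_{j\ne i}a_j^2$ is at most $p_i\sigma^2\int_0^1\Gamma(s,t_i)^2ds$. Also $a_i=p_i\gamma(t_i)$. So the conditional expectation of the $i$th diagonal entry of $(I+\eta^2K_S^{-1})^{-1}$ is at least $p_i\gamma(t_i)-p_i^2\gamma(t_i)^2$. By interlacing of eigenvalues, replacing $K_S$ by $K$ cannot decrease the trace of this matrix. Therefore

$$\mathbb E\operatorname{tr}(I+\eta^2K^{-1})^{-1}\ge\frac\sigma{2\eta}-\frac12-\frac1{4\eta^2\sigma^2}\sum_{i\in S}p_i^2. \tag{21}$$

Now let $S$ depend on $\eta$. Put $\theta_i=\min_{j\le i}p_j/\sigma_j\le1$ and $S=\{i\mid\theta_i\le\eta\}$. Since the $\theta_i$ are nonincreasing, $\sigma=\sigma(\eta)=\sum_{i\in S}d_i$. If $S$ is empty, (21) holds with the first and last terms on the right omitted.

We integrate (21) over $0<\eta\le1$. For the first term, $\theta_i\le p_i/\sigma_i$ gives

$$\int_0^1\sigma(\eta)\frac{d\eta}\eta=\sum_id_i\ln(1/\theta_i)\ge\pi\Phi(w)-\sum_id_i\ln(1/\sigma_i)\ge\pi\Phi(w)-1,$$

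because the last sum is a lower Riemann sum for $\int_0^1\ln(1/\sigma)\,d\sigma=1$.

For the last term, write $\theta_i=p_j/\sigma_j$ with $j\le i$. Then $\theta_j=\theta_i$, so $\sigma(\eta)\ge\sigma_j$ for $\eta\ge\theta_i$. Hence

$$p_i^2\int_{\theta_i}^1\frac{d\eta}{\eta^2\sigma(\eta)^2}\le\frac{p_i^2}{p_j\sigma_j}\le\frac{p_i}{\sigma_i}\le2d_i.$$

Thus the last term of (21) costs at most $1/2$. By (18),

$$\mathbb E\operatorname{tr}K^{1/2}\ge\frac2\pi\Big[\frac{\pi\Phi(w)-1}2-\frac12-\frac12\Big]=\Phi(w)-\frac3\pi.$$

Q.E.D.

The two lemmas give the first main result.

THEOREM 1. *Let $w\ge0$ be a unit vector in $E^m$. Every concave problem with saddle point $(x^0,u^0)$ satisfies*

$$2r_0\sum_iw_ih_i\le\big(\Phi(w)+9/4\big)\|u^0\|. \tag{22}$$

*Conversely, every nonzero $u^0\ge0$ is a saddle point multiplier of a problem with concave piecewise linear $f$ and linear $g_i$ for which*

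$$2r_0\sum_iw_ih_i\ge\big(\Phi(w)-1\big)\|u^0\|.$$

PROOF. Choose any weight $r_i$ for each constraint $i$. Apply Lemma 1 to the chain formed by the vectors $u(r_i)$ and $u^0$, and take suprema over the $r_i$. This gives (22).

For the converse we may assume $\|u^0\|=1$, since multiplying $f$ by a positive constant multiplies $u^0$ and each $\sup_ru_i(r)$ by that constant. Take the chain of Lemma 2, and pad the $b^i$ with zeros to length $m$. Apply Proposition 4 with $u=u^0$, and then Proposition 3. The resulting problem has

$$\sum_iw_i\sup_ru_i(r)\ge\Phi(w)-3/\pi-(2m\delta)^{1/2}.$$

Since $3/\pi<1$, a small $\delta$ completes the proof. Q.E.D.

With equal $w_i$ and $\|u^0\|\le m^{1/2}r_0$, (22) becomes

$$\frac1m\sum_ih_i\le\frac{\ln m}{2\pi}+\frac98. \tag{23}$$

The same lemmas yield a sharp quantitative form of Tandori's theorem.

COROLLARY 1. *For a unit vector $w\ge0$ in $E^m$, let $V(w)$ be the supremum of the $L^2[0,1]$ norm of $\max_n|\sum_{s\le n}w_{j_s}\phi_{j_s}|$ over all real orthonormal systems $\phi_1,\dots,\phi_m$ and all orderings $j_1,\dots,j_m$ of the indices. Then*

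$$\Phi(w)-1\le V(w)\le\Phi(w)+9/4.$$

PROOF. Let $n(\omega)$ be the first maximizing index at the point $\omega$. For a suitable unit vector $\psi\in L^2[0,1]$, the norm in question equals

$$\sum_sw_{j_s}\langle\phi_{j_s},\psi1_{\{n\ge s\}}\rangle.$$

The functions $\psi1_{\{n\ge s\}}$, $s=m,\dots,1$, form a chain ending at $\psi$. Lemma 1, applied in an orthonormal basis that extends the $\phi_j$ to the span of all these functions, gives the upper bound.

For the lower bound take the points of Lemma 2. By (20) there is a linear isometry $U:E^{l+1}\to L^2[0,1]$ with $Uz^i=1_{[0,t_i]}$. Put $\phi_i=Ue^i$ for $i\le l$, and complete the system arbitrarily. Then

$$\sum_iw_ib^i_i=\int_0^1\sum_{i:\,t_i\ge\omega}w_i\phi_i(\omega)\,d\omega.$$

The integrand is a partial sum in the order of decreasing $t_i$, so the integral is at most $V(w)$. Q.E.D.

## Ranked Factors and Finite Ranges of Weights

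This section treats the $k$th largest factor, with the weights confined to a given range.

DEFINITION 3. *For $1\le k\le m$ and $1\le R<\infty$, $H(m,k,R)$ is the supremum of the $k$th largest of $h_1(J),\dots,h_m(J)$. It is taken over all concave problems with $m$ constraints and a saddle point, all admissible $r_0$, and all intervals $J=[a,Ra]$ with $a>0$. For $R=\infty$ we take $J=(0,\infty)$.*

Lemma 2 makes the diagonal of $B$ large on average. A lower bound on $H$ needs every diagonal entry to be large, and this is achieved by widening the gaps near the ends of $[0,1]$.

LEMMA 3. *There is an absolute constant $c_1>0$ such that, for every $N\ge2$, points $t_1<\dots<t_N$ can be chosen with*

$$(G^{1/2})_{ii}\ge N^{-1/2}\big(\pi^{-1}\ln N-c_1\big),\qquad\forall i.$$

PROOF. For $j=1,\dots,N+1$ let

$$t_j-t_{j-1}=T^{-1}\big[\ln\big(1+\min(j,N+2-j)\big)\big]^{-2},$$

where $T$ makes the gaps sum to one. By symmetry, assume $2i\le N+1$. The first $2i$ gaps are at least $\rho=T^{-1}[\ln(1+2i)]^{-2}$.

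Let $D$ be the tridiagonal matrix of order $2i-1$ with diagonal entries $2$ and adjacent entries $-1$. If $a$ is supported on the first $2i-1$ indices, (17) gives $a^TG^{-1}a\le a^TDa/\rho$. Restricting (19) to such $a$ and using (18), we get $(G^{1/2})_{ii}\ge\rho^{1/2}(D^{-1/2})_{ii}$.

The eigenvalues of $D$ are $4\sin^2(n\pi/(4i))$ for $1\le n<2i$. The unit eigenvectors have components $i^{-1/2}\sin(nj\pi/(2i))$. Therefore

$$(D^{-1/2})_{ii}=\sum_{n<2i,\ n\text{ odd}}\frac1{2i\sin(n\pi/(4i))}\ge\frac2\pi\sum_{n<2i,\ n\text{ odd}}\frac1n\ge\frac{\ln(1+2i)}\pi.$$

Hence $(G^{1/2})_{ii}\ge1/(\pi T^{1/2})$. Comparison with an integral gives

$$T\le2\sum_{2\le j\le N/2+2}(\ln j)^{-2}=\frac N{(\ln N)^2}\big(1+O(1/\ln N)\big),$$

which proves the claim. Q.E.D.

THEOREM 2. *There is an absolute constant $c$ such that, for $1\le k\le m$, $1\le R\le\infty$ and $\nu=\min(k,1+\ln R)$,*

$$\Big(\frac mk\Big)^{1/2}\Big(\frac{\ln\nu}{2\pi}-c\Big)\le H(m,k,R)\le\Big(\frac mk\Big)^{1/2}\Big(\frac{\ln\nu}{2\pi}+2\Big). \tag{24}$$

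PROOF. For the upper bound, let $S$ index the $k$ largest factors. Let $w$ equal $k^{-1/2}$ on $S$ and zero elsewhere. If $\nu=k$, the bound follows from (22) and $\|u^0\|\le m^{1/2}r_0$.

Otherwise, cut $J$ into at most $\nu$ intervals, each with ratio of endpoints at most $e$. Choose any $r_i\in J$ for each $i\in S$. Let $S_j$ be the set of $i$ with $r_i$ in the $j$th interval, ignoring empty sets. Let $\rho_j$ and $\rho_j'$ be the least and greatest of these weights.

Let $L_j$ be the length of the polygon through the points $u(r_i)$, $i\in S_j$, in order of increasing weight. We have $(r'-r)/(r'+r)\le\frac12\ln(r'/r)$ for $r'\ge r$. So (8) and the Cauchy–Schwarz inequality give

$$L_j^2\le\tfrac12\big(\|u(\rho_j')\|^2-\|u(\rho_j)\|^2\big),\qquad\text{whence}\qquad\sum_jL_j^2\le\tfrac12\|u^0\|^2.$$

Write the restriction of $w$ to $S_j$ as $\omega_j\xi^j$, with $\omega_j>0$ and $\|\xi^j\|=1$. Bound $u_i(r_i)-u_i(\rho_j)$ by the sum of the absolute increments of coordinate $i$ along the polygon, and apply the Cauchy–Schwarz inequality to each edge. This gives

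$$\sum_{i\in S_j}w_iu_i(r_i)\le\omega_j\langle\xi^j,u(\rho_j)\rangle+\omega_jL_j.$$

The $\xi^j$ are orthonormal, and $\omega$ is a unit vector with at most $\nu$ components. Apply Lemma 1 in an orthonormal basis containing the $\xi^j$, and use (12). Then

$$\sum_{i\in S}w_iu_i(r_i)\le\Big(\frac{\ln\nu+2}\pi+\frac94+2^{-1/2}\Big)\|u^0\|\le\Big(\frac{\ln\nu}\pi+4\Big)m^{1/2}r_0.$$

Taking suprema over the $r_i$ proves the upper bound.

For the lower bound we may assume $\nu\ge4$. Put $q=\lceil k/\nu\rceil$ and $N=\lceil k/q\rceil$. Then

$$\nu/2\le N\le\min(k,\nu+1),\qquad(N-1)q<k\le Nq.$$

Divide $\{1,\dots,k\}$ into $N$ groups as evenly as possible. Their sizes lie between $k/(2N)$ and $q$.

Take the chain (20) with $W=I$ and the points of Lemma 3. Replace each of its first $N$ coordinates by $q$ copies, each divided by $q^{1/2}$. This preserves inner products. Assign one copy of coordinate $j$ to each member of group $j$, and assign zero to the indices $k+1,\dots,m$. Treat the surplus copies and the last coordinate as the extra coordinates of Proposition 4. Apply that proposition with $u=m^{-1/2}\mathbf 1$, and then Proposition 3 with $\delta=1/(\nu-1)$. We may take $r_0=m^{-1/2}$. The weights $r_s$ lie in an interval $J$ of ratio $e^{\nu-1}\le R$.

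The resulting problem is invariant under permutations within a group, and $u(r)$ is unique. So $u(r_s)-y^s$ is constant on each group. By (10), each of its first $k$ components has absolute value at most $(4\delta N/k)^{1/2}\le3k^{-1/2}$. Since $1-1/N\le(k/(Nq))^{1/2}\le1$, it follows for every $i\le k$ that

$$2m^{-1/2}h_i(J)\ge(Nq)^{-1/2}\Big(\frac{\ln N}\pi-c_1\Big)-3k^{-1/2}\ge k^{-1/2}\Big(\frac{\ln\nu}\pi-c_1-4\Big). \tag{25}$$

This is the lower bound in (24). Q.E.D.

The logarithm is present even for linear programs with all constraints penalized. In the last example, maximize a new variable $\zeta$ subject to $-x_i\ge0$ and $\Lambda(\ell_s(x)-\zeta)\ge0$. This adds at most $\nu+2$ constraints. The last of them has multiplier $1/\Lambda$ and the others have multiplier zero, so $r_0$ is unchanged for large $\Lambda$. Maximizing the penalty function over $\zeta$ replaces $f(x)$ by a number between $f(x)$ and $f(x)+1/(4r\Lambda^2)$. Hence (10) holds for the original constraints with $2\delta+\Lambda^{-2}$ on the right, and (25) persists for large $\Lambda$. With $k=m$ and $\nu=m/\ln m$, we obtain linear programs in which all but a vanishing fraction of the constraints have $h_i\ge(1-o(1))(\ln m)/(2\pi)$.

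For the choice of weights, these results have the following meaning. A guarantee for all constraints at once still needs a factor of order $m^{1/2}$, and the theorems do not say in advance which constraints are responsible. In a concave problem, however, only a bounded number of constraints can need any fixed fraction of that factor, however many weights are tried. For $m=10^6$, (5) gives $h=500.5$, and by Proposition 1 every constraint of a nonconcave problem may need almost that much. For a concave problem, (23) bounds the mean factor by $3.4$.
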